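# From Fixed Costs to Space Constraints under Random Utility Choice: A Price-Dependent Guarantee above One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a retailer can choose an assortment under a space constraint, given the ability to evaluate expected revenues and to solve the assortment problem with fixed costs. For random utility choice models, Feldman and Paul obtained the factor $(1-\epsilon)/3$, and known results on demand oracles give $1/2-\epsilon$. We obtain $(1-\epsilon)\rho/(2\rho-1)$, where $\rho\ge(1+\sqrt2)/2$ is any bound on the ratio between the prices of two products that one customer would buy. The running time is polynomial in the input size and $\log(1/\epsilon)$. The guarantee can therefore be made strictly larger than $1/2$ on every instance, although the margin vanishes as $\rho$ grows. We also treat smaller $\rho$ and approximate fixed cost algorithms. For cardinality constraints, we determine the exact worst case Lagrangian duality gap for every $\rho\ge1$, and we show that our factor is optimal among black box reductions that tolerate additive errors of $n^{-1/3}$, where $n$ is the number of products.

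## 1 Introduction

A customer who does not find her favorite product may buy another one, so the value of offering a product depends on what is offered beside it. Choice models describe this dependence. In a random utility maximization (RUM) model, each customer ranks the products and the option of leaving, and she takes the best alternative available.

The assortment problem asks for the set of products with the largest expected revenue. In the space constrained version, the offered products must fit within a given capacity. In the fixed cost version, the retailer pays for each offered product. Putting a price on space turns the first problem into the second.

Feldman and Paul (2019) made this connection quantitative. Their main theorem converts an exact fixed cost algorithm for any RUM model into a $\frac{1-\epsilon}{3}$-approximation under a space constraint, and a $\frac{1-\epsilon}{2}$-approximation under a cardinality constraint. Work on subadditive maximization, reviewed below, raises the first factor to $\frac12-\epsilon$, which is the limit for general subadditive functions. We show that the rankings behind a RUM model allow a better guarantee.

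**Contributions.** We say that a model has *price ratio* $\rho\ge1$ if $r_i\le\rho r_j$ whenever some customer prefers both products $i$ and $j$ to leaving, where $r_i$ denotes the revenue of product $i$. Every model has price ratio $r_{\max}/r_{\min}$. Let $\rho_0=(1+\sqrt2)/2\approx1.207$ and define

$$
\gamma=\gamma(\rho)=\begin{cases}1-1/\rho, & \rho\ge\rho_0,\\[1mm] \dfrac{(5-\omega^2)(1+\omega)}{(3+\omega)^3}\ \text{ with }\omega=\sqrt{5-4\rho}, & 1\le\rho<\rho_0.\end{cases}\tag{1}
$$

Our main result, Theorem 2.7, applies to any RUM model whose expected revenues can be evaluated efficiently. It converts a $\delta$-approximation for the fixed cost problem into a

$$
(1-\epsilon)\frac{\delta}{1+\delta\gamma(\rho)}\text{-approximation}
$$

for the space constrained problem, in time polynomial in the input size and $\log(1/\epsilon)$. The corresponding factor of Feldman and Paul is $(1-\epsilon)\delta/3$. Table 1 compares the guarantees when $\delta=1$. Since $\gamma(\rho)\to1$ as $\rho\to\infty$, we do not obtain a single constant above $1/2$ for all instances.

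| Price ratio $\rho$ | $1$ | $1.25$ | $1.5$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|---|
| Feldman and Paul (2019) | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| Badanidiyuru et al. (2012), applied directly | 8/9 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Theorem 2.7 | 8/9 | 5/6 | 3/4 | 2/3 | 5/9 | 10/19 |

Table 1: Guarantees under a space constraint, omitting $\epsilon$.

The function $\gamma$ is tight in two senses, both for cardinality constraints and every $\rho\ge1$. First, the worst case duality gap over RUM models with price ratio $\rho$ is exactly $1+\gamma(\rho)$. Second, suppose that revenue evaluations and fixed cost solutions may have additive error $n^{-1/3}$. Then no black box reduction with polynomially many calls beats $1/(1+\gamma(\rho))$ by a constant, while ours still approaches this factor. The second statement does not cover reductions that exploit exact answers.

**Literature Review.** A fixed cost instance is what the auction literature calls a demand query, and expected revenue under a RUM model is subadditive. Badanidiyuru et al. (2012) use demand queries to maximize a possibly non-monotone subadditive function within a factor of $1/2$ under a cardinality constraint, and $1/2-\epsilon$ under a knapsack constraint. They prove that any larger constant requires exponentially many queries. For monotone submodular functions they obtain $8/9$ and $8/9-\epsilon$, with a matching duality gap. This covers $\rho=1$, so that endpoint of our curve is theirs. When prices differ, revenue need be neither monotone nor submodular.

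Kulik et al. (2015) turn a $\delta$-approximation for a Lagrangian relaxation into a $(\frac{\delta}{1+\delta}-\epsilon)$-approximation for budgeted problems with a linear objective over a downward closed family. Price ratios appear in Berbeglia and Joret (2020), who show that revenue-ordered assortments achieve the factor $1/(1+\ln(r_{\max}/r_{\min}))$ for the unconstrained problem.

We build on several earlier ideas. The two step plan follows Feldman and Paul, and the treatment of $\delta<1$ is close to that of Kulik et al. The candidates in our rounding (a small set, part of a large set, and their union) appear in Badanidiyuru et al. We also use systematic sampling (Madow 1949) and partial enumeration (Sahni 1975). The new ingredients are an inequality that controls cannibalization one customer at a time, its exact optimization, and a way to absorb unequal product sizes without loss.

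### 1.1 Organization

Section 2 defines the two problems and proves the reduction. Section 3 applies it to a choice model whose fixed cost problem is a minimum cut problem, and uses that model for both tightness results. Section 4 concludes. One calculus lemma is proved in Appendix A.

## 2 The Two Assortment Problems

Let $N=\{1,\dots,n\}$ be the set of products. Product $j$ has revenue $r_j>0$ and size $c_j\ge0$. A RUM model is a distribution over strict rankings of $N\cup\{0\}$, where $0$ is the no-purchase option and $r_0=0$. A customer offered $S$ picks her highest ranked element of $S\cup\{0\}$, and $\mathrm{Rev}(S)$ is her expected payment. Her *consideration set* consists of the products that she ranks above $0$. We assume that the model has price ratio $\rho$, so revenues within one consideration set differ by a factor of at most $\rho$.

**Fact 2.1.** *A customer who buys $j$ from $S$ also buys $j$ from every subset of $S$ that contains $j$.*

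Write $C(S)=\sum_{j\in S}c_j$. The **space constrained assortment problem** is

$$
\mathrm{OPT}_c=\max\{\mathrm{Rev}(S):S\subseteq N,\ C(S)\le C\}.
$$

We may assume that $c_j\le C$ for all $j$. In the **cardinality constrained** case, every $c_j$ equals $1$ and $C$ is an integer. Given costs $f_j\ge0$, the **fixed cost assortment problem** is

$$
\mathrm{OPT}_f=\max_{S\subseteq N}\ \mathrm{Rev}(S)-f(S),\qquad f(S)=\sum_{j\in S}f_j.
$$

A $\delta$-approximation, where $0<\delta\le1$, returns for every $f\ge0$ a set with objective value at least $\delta\,\mathrm{OPT}_f$.

### 2.1 Rounding a Pair of Assortments

We first round a convex combination of a small assortment $S_1$ and a large assortment $S_2$. Think of $S_1$ as using a fraction $\sigma\in[0,1]$ of the capacity, and of $S_2$ as using $1/u$ times the capacity, where $u\in(0,1)$. Define

$$
q=u(1-\sigma),\qquad \beta=\frac{q}{1-\sigma u}.\tag{2}
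$$

A fraction $u$ of $S_2$ fits on its own, and a fraction $q$ fits next to $S_1$. Offering $S_2$ with probability $\beta$ and $S_1$ otherwise fills the capacity in expectation, since

$$
(1-\beta)\sigma+\beta/u=1.\tag{3}
$$

The following lemma, proved in Appendix A, explains the form of (1).

**Lemma 2.2.** *Let $h(\sigma,u)=(1-\beta)\sigma\rho q/(1-\rho q)$. Then*

$$
\gamma=\sup\{h(\sigma,u):0<\sigma<1,\ 0<u<1/\rho\},
$$

*and $\max\{1/8,\,1-1/\rho\}\le\gamma<1$.*

To sample from $S_2$, place its products at points of a circle of circumference one. Several products may share a point. Draw a uniform point $U$, and let $A_\ell$ be the set of products of $S_2$ that lie in the arc $[U,U+\ell)$. Each product of $S_2$ belongs to $A_\ell$ with probability $\ell$.

Adding such a set to $S_1$ can lower revenue, because customers may switch to cheaper products. The next lemma limits the damage. A customer who switches still pays something, and the product that makes her switch also earns revenue when the arc is offered alone.

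**Lemma 2.3.** *Let $0\le x\le y<1$, and let $w_2,w_3,z\ge0$ satisfy*

$$
z\le w_3(1-\rho x),\qquad \rho z\le w_2(1-y)+w_3(1-x).
$$

*Then, for every placement of $S_2$ on the circle,*

$$
w_2\,\mathbb E\,\mathrm{Rev}(A_y)+w_3\,\mathbb E\,\mathrm{Rev}(S_1\cup A_x)\ \ge\ z\,\mathrm{Rev}(S_1)+(w_2y+w_3x)\,\mathrm{Rev}(S_2).
$$

*Proof.* Fix a customer. Let $i_1$ and $i_2$ be her choices from $S_1$ and $S_2$, with revenues $v_1$ and $v_2$. Let $Y$ and $X$ be her expected payments when offered $A_y$ and $S_1\cup A_x$, respectively. It suffices to prove

$$
w_2Y+w_3X\ge zv_1+(w_2y+w_3x)v_2.\tag{4}
$$

Fact 2.1 gives $Y\ge yv_2$. There are three cases.

If $i_1=0$, then she ignores $S_1$. Hence $X\ge xv_2$, and (4) holds.

If $i_1\ne0$ and she ranks $i_1$ at least as high as $i_2$, then $X=v_1$ and $v_2\le\rho v_1$. Inequality (4) follows from

$$
w_3X=w_3(1-\rho x)v_1+w_3x\rho v_1\ge zv_1+w_3xv_2.
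$$

In the remaining case, $i_1\neq0$ and she strictly prefers $i_2$ to $i_1$. Let $p$ be the smallest revenue in her consideration set, so that $v_1\le\rho p$. Let $Q$ be the set of products in $S_2\setminus\{i_2\}$ that she strictly prefers to $i_1$, and put

$$
\phi(\ell)=\Pr(A_\ell\cap Q\ne\emptyset\mid i_2\notin A_\ell).
$$

The points of $Q\cup\{i_2\}$ cut the circle into gaps of lengths $g_k\le1$. An arc avoids all these points exactly when it lies inside a gap, so

$$
1-\phi(\ell)=\sum_k\frac{(g_k-\ell)^+}{1-\ell}.
$$

Every term is nonincreasing in $\ell$. Thus $\phi(y)\ge\phi(x)$, and we write $\phi$ for $\phi(x)$.

If the arc contains $i_2$, she buys $i_2$. If it meets $Q$, she pays at least $p$. Both statements hold whether or not $S_1$ is offered too. If the arc avoids $Q\cup\{i_2\}$ and $S_1$ is offered, she buys $i_1$. Therefore

$$
Y\ge yv_2+(1-y)\phi p,\qquad X\ge xv_2+(1-x)\big[\phi p+(1-\phi)v_1\big].
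$$

Using the hypotheses, which also imply $w_3(1-x)\ge z$, we obtain

$$
w_2Y+w_3X-(w_2y+w_3x)v_2\ \ge\ \phi\,\rho zp+(1-\phi)zv_1\ \ge\ zv_1.\qquad\square
$$

We next choose weights for the three candidates $S_1$, $A_y$ and $S_1\cup A_x$.

**Lemma 2.4.** *For every $\sigma\in[0,1]$ and $u\in(0,1)$, there are $w_1,w_2,w_3,z\ge0$ such that*

- *(a) $w_1+z=1-\beta$ and $w_2u+w_3q=\beta$;*
- *(b) $w_1+w_2+w_3\le1+\gamma$;*
- *(c) $z\le w_3(1-\rho q)$ and $\rho z\le w_2+w_3-\beta$;*
- *(d) $\gamma w_3\le w_2$.*

*Proof.* Put

$$
b=\frac\beta u=\frac{1-\sigma}{1-\sigma u}\le1,\qquad a=b-\beta=b(1-u)=(1-\sigma)(1-\beta).
$$

If $a\le\gamma$, take $w_1=1-\beta$, $w_2=b$ and $w_3=z=0$. The three weights sum to $1+a$, and all four properties hold.

Suppose that $a>\gamma$. Then $\sigma<1$. Also $1-u\ge a>1-1/\rho$, so $\rho u<1$. Set

$$
w_3=\frac{a-\gamma}{(1-\sigma)(1-\rho u)},\quad w_2=b-(1-\sigma)w_3,\quad z=w_3(1-\rho q),\quad w_1=1-\beta-z.
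$$

Then $w_3,z\ge0$, and (a) and the first part of (c) hold by construction. Let $s=w_2+w_3-\beta=a+\sigma w_3$. Since $1-\rho q=\sigma+(1-\sigma)(1-\rho u)$, we have

$$
z=\sigma w_3+a-\gamma=s-\gamma.
$$

Hence $w_1+w_2+w_3=1+s-z=1+\gamma$, which gives (b).

The inequality $w_1\ge0$ is equivalent to $(a-\gamma)(1-\rho q)\le a(1-\rho u)$. This rearranges to

$$
\gamma(1-\rho q)\ge a\rho\sigma u=(1-\beta)\sigma\rho q,
$$

which holds by Lemma 2.2, or trivially if $\sigma=0$.

Next, $w_2\ge\gamma$ is equivalent to $a-\gamma\le(b-\gamma)(1-\rho u)$. This rearranges to $b(\rho-1)\le\rho\gamma$, which holds because $b\le1$. Together with (b) and $w_1\ge0$, it gives $w_3\le1$, and (d) follows.

Finally, $s=a+\sigma w_3\le(1-\sigma)+\sigma=1$. Thus $s(\rho-1)\le\rho\gamma$, which is the inequality $\rho z\le s$ in (c). $\square$

Under a space constraint, an arc can exceed its share of the capacity by one product. We make room for this excess by reserving space for a few large products. Let

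$$
J=\lceil1/\gamma\rceil\le8,\qquad m=(J+1)^2.
$$

A *reserved set* is a feasible set $G$ of $m$ products. Given $G$, define

$$
\theta=\min_{j\in G}c_j,\quad N_G=G\cup\{j:c_j\le\theta\},\quad B=C-C(G),\quad d(S)=C(S\setminus G).
$$

Products of $G$ need not be offered. Any set $S$ with $d(S)\le B$ is feasible. Under a cardinality constraint no reservation is needed, and we instead take $G=\emptyset$, $N_G=N$, $B=C$ and $d(S)=|S|$.

**Proposition 2.5.** *Suppose that $B>0$ and that $S_1,S_2\subseteq N_G$ satisfy $d(S_1)\le B<d(S_2)$. Let $\beta$ solve $(1-\beta)d(S_1)+\beta d(S_2)=B$, and put $\mathcal R=(1-\beta)\mathrm{Rev}(S_1)+\beta\,\mathrm{Rev}(S_2)$. With $O(n^2)$ revenue evaluations, we can find a feasible $\bar S$ such that*

$$
\mathrm{Rev}(\bar S)\ge\max\Big\{\mathrm{Rev}(S_1),\ \frac{\mathcal R}{1+\gamma}\Big\}.
$$

*Proof.* Set $\sigma=d(S_1)/B$ and $u=B/d(S_2)$. By (3), this $\beta$ agrees with (2). Take the weights from Lemma 2.4.

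Divide the circle into consecutive segments of lengths $c_j/d(S_2)$ for $j\in S_2\setminus G$, and place each such product at the start of its segment. Assign the products of $G$ to $m$ equally spaced points, and keep those that belong to $S_2$. Arcs cut out $O(n^2)$ different sets $A$, including the empty set. Let $\bar S$ be the best feasible assortment of the form $A$ or $S_1\cup A$. In particular, $\mathrm{Rev}(\bar S)\ge\mathrm{Rev}(S_1)$.

Call a pair $(x,y)$ *good* if $0\le x\le q$, $u\le y<1$, $w_2y+w_3x=\beta$, and both $A_y$ and $S_1\cup A_x$ are feasible for every $U$. By (c), a good pair meets the hypotheses of Lemma 2.3. Properties (a) and (b) then give

$$
(1+\gamma)\mathrm{Rev}(\bar S)\ge w_1\mathrm{Rev}(S_1)+w_2\,\mathbb E\,\mathrm{Rev}(A_y)+w_3\,\mathbb E\,\mathrm{Rev}(S_1\cup A_x)\ge\mathcal R.
$$

Under a cardinality constraint, $|A_u|=C$ and $|A_q|=C-|S_1|$. The pair $(q,u)$ is therefore good, and we are done.

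For a space constraint, let $e=\theta/d(S_2)$. The segments of the products in $A_\ell\setminus G$ lie inside the arc, except possibly for the last one. Hence $d(A_\ell)\le(\ell+e)d(S_2)$. Take

$$
x=(q-e)^+,\qquad y=u+\frac{w_3}{w_2}(q-x),
$$

with $y=u$ if $w_3=0$. Then $w_2y+w_3x=\beta$, and (d) gives $u\le y\le u+Je$. The set $S_1\cup A_x$ is always feasible: either $A_x$ is empty, or $d(A_x)\le q\,d(S_2)=B-d(S_1)$.

Now let $y^*=J/(J+1)$. An arc of length $\ell\le y^*$ misses at least $m/(J+1)=J+1$ of the equally spaced points. Each product of $G$ has size at least $\theta$, so

$$
C(A_\ell)\le(\ell+e)d(S_2)+C(G)-(J+1)\theta=C(G)+(\ell-Je)d(S_2).
$$

Thus $A_\ell$ is feasible whenever $\ell\le\min\{y^*,u+Je\}$.

If $y\le y^*$, then $(x,y)$ is good. If $y>y^*$, then $A_{y^*}$ is always feasible, and Fact 2.1 gives

$$
\mathrm{Rev}(\bar S)\ge y^*\,\mathrm{Rev}(S_2)\ge\frac{\mathrm{Rev}(S_2)}{1+\gamma}.
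$$

The claim follows in this case too, since $\mathcal R\le\max\{\mathrm{Rev}(S_1),\mathrm{Rev}(S_2)\}$. $\square$

### 2.2 Finding the Pair of Assortments

Let $R_0=\max_j\mathrm{Rev}(\{j\})\le\mathrm{OPT}_c$, and let $c_{\min}$ be the smallest positive size. If $R_0=0$, every assortment earns zero. If all sizes are zero, one fixed cost call with $f=0$ suffices. We exclude these two cases and set

$$
K=\Big\lceil\log_2\frac{2Cr_{\max}}{\epsilon\,c_{\min}R_0}\Big\rceil+2.
$$

**Proposition 2.6.** *Let $\epsilon\in(0,1)$, and suppose that an optimal assortment $T$ satisfies $T\subseteq N_G$ and $d(T)\le B$. With at most $K$ calls to a $\delta$-approximation for the fixed cost problem, we can find either a feasible assortment with revenue at least $\delta\,\mathrm{OPT}_c$, or a pair $S_1,S_2$ that meets the hypotheses of Proposition 2.5 and satisfies*

$$
(1-\epsilon)\mathrm{OPT}_c\le\mathcal R+\Big(\frac1\delta-1\Big)\mathrm{Rev}(S_1).\tag{5}
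$$

*Proof.* For $\lambda\ge0$, set $f_j=0$ on $G$, $f_j=\lambda c_j$ on $N_G\setminus G$, and $f_j=2r_{\max}$ elsewhere. Let $S(\lambda)$ be the returned assortment. Its objective value is nonnegative, so $S(\lambda)\subseteq N_G$. Comparison with $T$ gives

$$
\mathrm{Rev}(S(\lambda))-\lambda\,d(S(\lambda))\ge\delta(\mathrm{OPT}_c-\lambda B).\tag{6}
$$

At $\bar\lambda=2r_{\max}/c_{\min}$, nonnegativity forces $d(S(\bar\lambda))=0$. If $B=0$, return $S(\bar\lambda)$. If $d(S(0))\le B$, return $S(0)$. In both cases, (6) gives the first alternative.

Otherwise, bisect $[0,\bar\lambda]$, maintaining $\lambda_2<\lambda_1$ such that $S_1=S(\lambda_1)$ and $S_2=S(\lambda_2)$ satisfy $d(S_1)\le B<d(S_2)$. This does not require $d(S(\lambda))$ to be monotone. Stop when $(\lambda_1-\lambda_2)C\le\epsilon R_0$.

Put $D=\mathrm{OPT}_c-\lambda_1B$. By (6), $\mathrm{Rev}(S_i)-\lambda_id(S_i)\ge\delta D$ for $i=1,2$. In particular, $\delta D\le\mathrm{Rev}(S_1)$. Averaging the two inequalities with weights $1-\beta$ and $\beta$, and using $\beta d(S_2)\le C$, we get

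$$
\delta D\le\mathcal R-\lambda_1B+\beta(\lambda_1-\lambda_2)d(S_2)\le\mathcal R-\lambda_1B+\epsilon\,\mathrm{OPT}_c.
$$

Substituting both bounds into $\mathrm{OPT}_c=(\lambda_1B+\delta D)+(1/\delta-1)\delta D$ yields (5). $\square$

The two propositions combine to give the main result.

**Theorem 2.7.** *Consider a RUM model with price ratio $\rho$ whose expected revenues can be evaluated in polynomial time. Suppose that its fixed cost problem has a polynomial time $\delta$-approximation. Then, for every $\epsilon\in(0,1)$, the space constrained problem has a*

$$
(1-\epsilon)\frac{\delta}{1+\delta\gamma(\rho)}\text{-approximation}
$$

*that runs in time polynomial in the input size and $\log(1/\epsilon)$. For $\delta=1$ and $\rho\ge\rho_0$, the factor is $(1-\epsilon)\rho/(2\rho-1)$.*

*The reduction is deterministic. It makes $O(n^mK)$ fixed cost calls, where $m\le81$ in general and $m=9$ for $\rho\ge2$. Under a cardinality constraint it makes at most $K$ calls.*

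*Proof.* For a space constraint, evaluate every feasible assortment with fewer than $m$ products. Then run the procedures of Propositions 2.6 and 2.5 for every reserved set $G$, and return the best feasible assortment found. For a cardinality constraint, run them once with $G=\emptyset$.

If the initial enumeration finds an optimal assortment, we are done. Otherwise, the hypothesis of Proposition 2.6 holds when $G$ consists of the $m$ largest products of an optimal assortment. It holds automatically in the cardinality case. The first alternative of that proposition already meets the guarantee. In the second, (5) and Proposition 2.5 give

$$
(1-\epsilon)\mathrm{OPT}_c\le(1+\gamma)\mathrm{Rev}(\bar S)+\Big(\frac1\delta-1\Big)\mathrm{Rev}(\bar S)=\Big(\frac1\delta+\gamma\Big)\mathrm{Rev}(\bar S).\qquad\square
$$

One may always take $\rho=\max\{2,r_{\max}/r_{\min}\}$ and $\epsilon=1/(4\rho)$. With an exact fixed cost algorithm, this gives a factor strictly above $1/2$ in polynomial time.

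The rounding also controls the Lagrangian bound. Define

$$
\mathrm{OPT}_\lambda=\max_{S\subseteq N}\ \mathrm{Rev}(S)+\lambda(C-C(S)).
$$

**Theorem 2.8.** *For a RUM model with price ratio $\rho$ and a cardinality constraint,*

$$
\min_{\lambda\ge0}\mathrm{OPT}_\lambda\le(1+\gamma(\rho))\,\mathrm{OPT}_c.
$$

*Proof.* By linear programming duality, the left side is the largest expected revenue of a random assortment with expected size at most $C$. A basic optimal solution is either one feasible assortment, or a mixture of two assortments with $|S_1|<C<|S_2|$ and expected size exactly $C$. The first case is immediate, and Proposition 2.5 handles the second. $\square$

Feldman and Paul use only regularity, the property that purchase probabilities do not rise when products are added. Regularity is not enough for Theorem 2.8. Take unit revenues, and let each $j\in S$ be bought with probability $\max\{1,C/|S|\}/n$. This model is regular and has $\mathrm{OPT}_c=C/n$. Offering $N$ with probability $(C-1)/(n-1)$ and a single product otherwise earns a multiple of $\mathrm{OPT}_c$ that tends to $2-1/C$ as $n$ grows.

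## 3 The Two-Tier Choice Model

In a *two-tier* model, the products are split into tiers $N_1$ and $N_2$. Each customer considers at most one product from each tier, in either order of preference. The input lists the probability of each preference list. For example, a customer may consider one store brand and one national brand.

### 3.1 Solving the Fixed Cost Problem

**Proposition 3.1.** *Under a two-tier model with price ratio $\rho$, the fixed cost problem can be solved in polynomial time. Hence the space constrained problem has a polynomial time $\frac{1-\epsilon}{1+\gamma(\rho)}$-approximation.*

*Proof.* We use the classical cut construction of Picard and Ratliff (1975). Let $x_j$ indicate that $j$ is offered. A customer with list $(i,j)$ pays $r_ix_i+r_jx_j-r_jx_ix_j$. The fixed cost problem therefore minimizes a linear function plus $\sum_{i\in N_1,j\in N_2}b_{ij}x_ix_j$, where every $b_{ij}\ge0$.

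Put $i\in N_1$ on the source side of a cut exactly when it is offered. Put $j\in N_2$ on the sink side exactly when it is offered. An edge from $i$ to $j$ with capacity $b_{ij}$ is then cut exactly when $x_ix_j=1$. Edges to the terminals represent the linear terms up to a constant. A minimum cut thus solves the problem, and Theorem 2.7 applies with $\delta=1$. $\square$

### 3.2 Tightness of the Guarantee

Fix rational $\sigma\in(0,1)$ and $u\in(0,1/\rho)$, and define $q$ and $\beta$ by (2). Choose $C$ so that $|N_1|=\sigma C$ and $|N_2|=C/u$ are integers. Products have revenue $1$ in $N_1$ and revenue $\rho$ in $N_2$. Let

$$
\pi=\frac{\rho\sigma u}{1-\rho q}\in(0,1).
$$

A customer draws $i\in N_1$ and $j\in N_2$ uniformly and independently. Her list is $(i,j)$ with probability $\pi$, and $(j)$ otherwise. We call this the *base model*. An assortment that contains fractions $x$ of $N_1$ and $y$ of $N_2$ earns

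$$
F(x,y)=\pi x+\rho y(1-\pi x).
$$

**Theorem 3.2.** *For every $\rho\ge1$, the supremum of $\min_{\lambda\ge0}\mathrm{OPT}_\lambda/\mathrm{OPT}_c$ over cardinality constrained RUM instances with price ratio $\rho$ equals $1+\gamma(\rho)$. Two-tier instances approach this supremum.*

*Proof.* In the base model, feasibility means $y\le u(1-\sigma x)$. The function $F$ increases in $y$, and $F(x,u(1-\sigma x))$ is convex in $x$. It equals $\rho u$ at $x=0$, and $\pi+\rho q(1-\pi)=\rho u$ at $x=1$. Hence $\mathrm{OPT}_c\le\rho u$.

By (3), offering $N_2$ with probability $\beta$ and $N_1$ otherwise has expected size $C$. So, for every $\lambda\ge0$,

$$
\mathrm{OPT}_\lambda\ge(1-\beta)\pi+\beta\rho=\rho u\Big[\frac{(1-\beta)\sigma}{1-\rho q}+\frac\beta u\Big]=\rho u\,\big(1+h(\sigma,u)\big),\tag{7}
$$

where the last step uses (3) again. Since $h$ is continuous, Lemma 2.2 gives the lower bound. Theorem 2.8 gives the upper bound. $\square$

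The same instances limit reductions that use arbitrary cost vectors, provided that the answers are slightly inexact. An *$\eta$-accurate oracle* answers two kinds of query. Given $S$, it returns $\mathrm{Rev}(S)$ to within $\eta$. Given $f\ge0$, it returns a set with objective value at least $\mathrm{OPT}_f-\eta$.

Consider cardinality constrained instances with revenues in $\{1,\rho\}$ and $\mathrm{OPT}_c\ge1/10$, and let $\eta<1$. Our algorithm, with $1/10$ in place of $R_0$, loses only an additive $O(\eta)$ under such an oracle. Inequality (6) loses $\eta$, and selecting the best candidate loses $2\eta$. The next theorem gives a matching bound, using a hidden random partition in the style of Vondrák (2013).

**Theorem 3.3.** *Fix $\rho\ge1$ and $\epsilon>0$. There is $\nu>0$ such that the following holds for infinitely many $n$. Suppose that a randomized algorithm accesses the choice model only through at most $\exp(\nu n^{1/3})$ queries to an $n^{-1/3}$-accurate oracle. Then it cannot guarantee the expected factor $\frac1{1+\gamma(\rho)}+\epsilon$ on all cardinality constrained two-tier instances with $n$ products, revenues in $\{1,\rho\}$ and $\mathrm{OPT}_c\ge1/10$.*

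*Proof.* Choose rational $\sigma,u$ such that $h=h(\sigma,u)\ge1/9$ and $\frac1{1+h}<\frac1{1+\gamma}+\frac\epsilon2$. The first condition implies $\rho u\ge\rho q\ge1/10$. Let $C$ grow through values for which $|N_1|$, $|N_2|$, $\beta|N_1|$ and $\beta|N_2|$ are integers. Constants below may depend on $\rho$, $\sigma$ and $u$.

Let $H$ consist of a uniformly random fraction $\beta$ of each tier. In the *planted model*, a customer follows the base model on the products of $H$ with probability $\beta$, and on the products of $N\setminus H$ otherwise. Write $\mathrm{Rev}_H$ and $\mathrm{Rev}_0$ for revenue in the planted and base models. The set $(N_1\setminus H)\cup(N_2\cap H)$ has size $C$, and by (7) it earns $\rho u(1+h)$ in the planted model.

Hoeffding's (1963) inequality for sampling without replacement, applied in each tier, shows that for every fixed $a\in[0,1]^N$ and $\xi>0$,

$$
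\Pr\big(|a(H)-\beta a(N)|>\xi n\big)\le4e^{-\xi^2n/2}.\tag{8}
$$

We claim that each of the following statements fails with probability $O(ne^{-\xi^2n/2})$.

1. For a fixed $S$, $|\mathrm{Rev}_H(S)-\mathrm{Rev}_0(S)|=O(\xi)$.
2. For a fixed $f\ge0$, the planted fixed cost optimum exceeds the base optimum by at most $O(\xi)$.

For the first, apply (8) to the indicators of $S\cap N_1$ and $S\cap N_2$, and use that $F$ is Lipschitz.

For the second, note that one product changes revenue by at most $\rho/|N_1|=O(1/n)$ in either model. Truncating the costs at this value therefore changes neither optimum. Sort each tier by cost, and call a union of initial segments of the two tiers a prefix. Products in the same tier and on the same side of $H$ are interchangeable. So some planted optimum has the form $(P\cap H)\cup(P'\setminus H)$ for prefixes $P$ and $P'$. Apply (8) to the counts and the rescaled costs of all $O(n)$ initial segments. The planted optimum is then at most

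$$
\beta\big[\mathrm{Rev}_0(P)-f(P)\big]+(1-\beta)\big[\mathrm{Rev}_0(P')-f(P')\big]+O(\xi),
$$

which proves the claim.

Take $\xi$ to be a small constant multiple of $n^{-1/3}$, and fix an exact base model answer to every possible query. By the claim, each such answer is $n^{-1/3}$-accurate for the planted model, except with probability $\exp(-\Omega(n^{1/3}))$. Let the planted oracle give the base answer whenever it is accurate, and an exact answer otherwise.

Fix the algorithm's random bits and run it on the base answers. Its queries and output do not depend on $H$, and the output has base revenue at most $\rho u$. For small enough $\nu$, a union bound shows that, with probability $1-o(1)$, the planted run is identical and its output earns at most $\rho u+o(1)$. Averaging over the random bits, we find some $H$ on which the expected factor is at most $\frac1{1+h}+o(1)$. $\square$

## 4 Conclusion

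Under random utility choice with price ratio $\rho$, revenue evaluations and an exact fixed cost algorithm yield the factor $(1-\epsilon)/(1+\gamma(\rho))$ for the space constrained problem. For cardinality constraints, this matches the worst case duality gap.

Two questions remain open. Exact evaluations reveal the partition in Theorem 3.3, so a reduction that exploits exact answers might beat our factor. Also, the enumeration used for general sizes has a large exponent, which we did not optimize. It would be useful to reach the same factor with far fewer calls.

## A Proof of Lemma 2.2

Put $\kappa=1-1/\rho$. Substituting $\sigma=(u-q)/u$ gives

$$
h=\frac{\rho q}{1-\rho q}\Big(1-\frac{q}{u(1+q-u)}\Big),\qquad 0<q<u<1/\rho.
$$

For $\rho>1$, the function extends continuously to $u=1/\rho$. On this boundary $1-\rho q=\sigma$, so

$$
h=\frac{(1-\sigma)(1-u)}{1-\sigma u}\le\kappa,
$$

and these values tend to $\kappa$ as $\sigma\to0$.

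For fixed $q$, the function $h$ increases in $u$ up to $u=(1+q)/2$ and decreases afterwards. That point lies in the domain exactly when $q<2/\rho-1$. Therefore

$$
\sup h=\max\Big\{\kappa,\ \sup_{0<q<2/\rho-1}g(q)\Big\},\qquad g(q)=\frac{\rho q}{1-\rho q}\Big(\frac{1-q}{1+q}\Big)^2.
$$

For $\rho\ge2$, the interval is empty and $\sup h=\kappa$. Now let $\rho<2$. At the right endpoint, $g$ has a limit of at most $\kappa$: this limit is a boundary value if $\rho>1$, and it is zero if $\rho=1$. Moreover,

$$
\frac{g'(q)}{g(q)}=\frac1{q(1-\rho q)}-\frac4{1-q^2},
$$

which has the sign of $(4\rho-1)q^2-4q+1$. For $\rho\ge5/4$ this quadratic is nonnegative, and again $\sup h=\kappa$.

For $\rho<5/4$, its roots are $1/(2\pm\omega)$, where $\omega=\sqrt{5-4\rho}\in(0,1]$. The only local maximum of $g$ is at $q_1=1/(2+\omega)$, and $q_1<1/2<2/\rho-1$. Using $\rho=(5-\omega^2)/4$, we find

$$
g(q_1)=\frac{(5-\omega^2)(1+\omega)}{(3+\omega)^3},\qquad \kappa=\frac{1-\omega^2}{5-\omega^2}.
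$$

The difference $g(q_1)-\kappa$ has the sign of

$$
(5-\omega^2)^2-(1-\omega)(3+\omega)^3=2\big[(\omega^2+2\omega)^2-1\big].
$$

This is positive exactly when $\omega>\sqrt2-1$, that is, when $\rho<\rho_0$. Hence $\sup h$ is given by (1).

It remains to check the bounds on $\gamma$. We have shown that $\gamma\ge\kappa$, and $\gamma<1$ is clear from (1). For $\rho\ge3/2$ we have $\kappa\ge1/3$. For $\rho<3/2$ we have $\gamma\ge g(1/3)=\frac{\rho}{4(3-\rho)}\ge\frac18$. $\square$
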